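\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the phase transition\\ in the Rademacher spiked tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one spike with Rademacher entries is added to a symmetric Gaussian $p$-tensor, $p\geq 3$. W.-K. Chen proved that detection and weak recovery of the spike have a common sharp threshold, equal to the critical inverse temperature $\beta_p$ of the Ising pure $p$-spin model. His proof uses the Parisi variational problem, a Guerra--Talagrand bound for two replicas, synchronization of overlaps, and the cavity method. We derive the whole theorem from the definition of $\beta_p$, using Gaussian concentration and elementary inequalities, with one argument for even and odd $p$. The main step is to evaluate the likelihood ratio on a tensor whose spike is stronger than the one being tested. The proof also gives the exact order of the total variation distance below $\beta_p$, namely $N^{-(p-2)/4}$ for even $p$ and $N^{-(p-2)/2}$ for odd $p$.
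\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Let $W$ be a symmetric Gaussian $p$-tensor in dimension $N$ and let $u$ be an independent random unit vector. In the detection problem one must decide whether an observed tensor is $W$ or $T_\beta=W+\beta u^{\otimes p}$. In the recovery problem one must produce from $T_\beta$ a vector correlated with $u$. For matrices, the top eigenvalue detects the spike above a transition of the type found by Baik, Ben Arous, and P\'ech\'e \cite{BBP}, and the limits of arbitrary tests were determined by El Alaoui, Krzakala, and Jordan \cite{EKJ}.

For $p\geq 3$ the model goes back to Richard and Montanari \cite{RM}. Bounds on the detection threshold were obtained by Montanari, Reichman, and Zeitouni \cite{MRZ} and by Perry, Wein, and Bandeira \cite{PWB}, and Lesieur et al.\ \cite{LMLKZ} located the threshold for the minimal mean-square error (MMSE). Chen \cite{Chen} settled the case of the Rademacher prior. He showed that the total variation distance between $W$ and $T_\beta$ tends to $0$ below the critical inverse temperature $\beta_p$ of the Ising pure $p$-spin model and to $1$ above it, and that weak recovery has the same threshold.

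The hard part of Chen's theorem is the regime $\beta<\beta_p$. His argument starts from a strict optimality condition for the Parisi functional. A two-replica Guerra--Talagrand bound converts this into a tail estimate for the overlap; for odd $p$, the bound itself requires the Ghirlanda--Guerra identities and Panchenko's synchronization theorem. A cavity induction then controls the moments of the overlap, and these control the fluctuation of the free energy. Chen, Handschy, and Lerman \cite{CHL} extended the result to bounded priors and several spikes, again through the Parisi formula, a Guerra--Talagrand bound, and the cavity method. For the spherical prior, see Jagannath, Lopatto, and Miolane \cite{JLM} and Huang, Montanari, and Pham \cite[Section 8]{HMP}.

The purpose of this paper is to prove Chen's theorem without this machinery. Let $L_\beta$ be the likelihood ratio of $T_\beta$ with respect to $W$. It is an average over candidate spikes $\tau$, and we split $L_\beta(T_\beta)=A+B$ according to whether $\la u,\tau\ra^p$ is below or above a small constant. A Gaussian integral gives $\e A\leq 1+o(1)$, and it remains to show that $B$ is small. To this end, we raise the strength of the spike from $\beta$ to some $b\in(\beta,\beta_p]$, but keep the function $L_\beta$ unchanged. Every term of $B$ is then multiplied by at least $e^{cN}$ for some $c>0$, so
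\[
B\leq e^{-cN}L_\beta(T_b).
\]
On the other hand, $L_\beta(W)\leq e^{o(N)}$ with high probability, because its mean is one. Since $b$ is still a high temperature parameter, concentration transfers this bound from $W$ to $T_b$. Hence $B$ is exponentially small. The only fact taken from spin glass theory is the existence of the limiting free energy, which is already needed to define $\beta_p$. No formula for this limit is used.

Several ingredients of this argument are known. Transferring estimates between a null and a planted model at exponential scale is the planting trick of Achlioptas and Coja-Oghlan \cite{AC}; for $p$-spin models see El Alaoui, Montanari, and Sellke \cite[Lemma 3.5]{EMS}. Discarding large overlaps is a form of the truncated second moment method, which appears in \cite{BMVVX,PWB} for spiked models and was carried up to the condensation threshold of diluted models by Coja-Oghlan et al.\ \cite{CEJKK}. Closest to our two estimates is the work of Auffinger, El Alaoui, and Sellke \cite[Lemmas 3.1 and 3.2]{AES} on the Franz--Parisi potential. They treat small overlaps by a first moment bound in the planted model, and show that each fixed positive overlap has exponentially small weight for $\beta<\beta_p$. Their proof of the latter combines the Parisi formula in an external field with the variational formula of \cite{LMLKZ}. The comparison with $L_\beta(T_b)$, which we have not seen elsewhere, makes both formulas unnecessary. The function $x\mapsto L_\beta(T_x)$ itself is used in \cite{Chen}, for $x\leq\beta$, to obtain weak recovery above $\beta_p$, and our proof of that half of the theorem is a condensed form of Chen's.

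Section \ref{sec2} contains the definitions and statements. Section \ref{sec3} proves the phase transition, given one high temperature estimate, which is proved in Section \ref{sec4}. The Appendix, which is not needed for the phase transition, shows that the resulting rate of convergence is optimal.

\section{Main results}\label{sec2}

We keep the normalization of \cite{Chen}. Equip $(\mathbb{R}^N)^{\otimes p}$ with the Euclidean inner product $\la\cdot,\cdot\ra$, so that $\la u^{\otimes p},\tau^{\otimes p}\ra=\la u,\tau\ra^p$, and let $\Omega_N^s$ be the subspace of symmetric tensors. Let $Y$ have i.i.d.\ $N(0,2/N)$ entries and let $W$ be the average of $Y$ over the $p!$ permutations of its indices. Thus $W$ is the orthogonal projection of $Y$ onto $\Omega_N^s$, and $\sqrt{N/2}\,W$ is a standard Gaussian vector in $\Omega_N^s$. Let $u$ be uniform on $S_N=\{\pm1/\sqrt N\}^N$ and independent of $W$. For $\beta\geq0$, put
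\[
T_\beta=W+\beta u^{\otimes p},\qquad d_{TV}(W,T_\beta)=\sup_{C}\bigl|\p(W\in C)-\p(T_\beta\in C)\bigr|,
\]
where $C$ ranges over the Borel subsets of $\Omega_N^s$. The same $W$ and $u$ are used for all $\beta$.

\begin{definition}
The tensors $W$ and $T_\beta$ are called indistinguishable if $d_{TV}(W,T_\beta)\to0$ as $N\to\infty$, and distinguishable if $d_{TV}(W,T_\beta)\to1$.
\end{definition}

By an estimator we mean a sequence of Markov kernels $\mu_N(w,d\tau)$ from $\Omega_N^s$ to $S_N$.

\begin{definition}
Weak recovery of $u$ is called possible if
\begin{align}\label{rec}
\p\Bigl(\int_{S_N}|\la u,\tau\ra|\,\mu_N(T_\beta,d\tau)\geq c\Bigr)
\end{align}
tends to $1$ for some estimator and some $c>0$. It is called impossible if \eqref{rec} tends to $0$ for every estimator and every $c>0$.
\end{definition}

The entries of $g=\sqrt{N/2}\,Y$ are i.i.d.\ standard Gaussian. The Hamiltonian and the free energy of the Ising pure $p$-spin model are
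\[
H_N(\sigma)=\frac{\la g,\sigma^{\otimes p}\ra}{N^{(p-1)/2}},\qquad
F_N(\beta)=\frac1N\log\sum_{\sigma\in\{\pm1\}^N}\frac1{2^N}\exp\Bigl(\frac{\beta}{\sqrt2}H_N(\sigma)\Bigr).
\]
For every $\beta$, $F_N(\beta)$ converges in probability to a constant $F(\beta)$; see \cite{GT} for even $p$ and \cite{Pan} for all $p$. Since $\e e^{NF_N(\beta)}=e^{\beta^2N/4}$, we have $F(\beta)\leq\beta^2/4$. The high temperature regime and its endpoint are
\[
\mathcal{R}=\bigl\{\beta>0:F(\beta)=\beta^2/4\bigr\},\qquad \beta_p=\sup\mathcal{R}.
\]
The following is the main theorem of \cite{Chen}.

\begin{theorem}[Chen]\label{thm1}
Let $p\geq3$.
\begin{itemize}
\item[$(i)$] For $0<\beta<\beta_p$, the tensors $W$ and $T_\beta$ are indistinguishable, and weak recovery of $u$ is impossible.
\item[$(ii)$] For $\beta>\beta_p$, the tensors $W$ and $T_\beta$ are distinguishable, and weak recovery of $u$ is possible.
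\end{itemize}
\end{theorem}

Below $\beta_p$, the argument of \cite{Chen} gives $d_{TV}(W,T_\beta)=O(N^{-(p-2)/6})$. Our proof gives the true order.

\begin{theorem}\label{thm2}
Let $p\geq3$ and $0<\beta<\beta_p$. Set $r_p=(p-2)/4$ for even $p$ and $r_p=(p-2)/2$ for odd $p$. There is a constant $K>0$ such that, for all large $N$,
\[
K^{-1}N^{-r_p}\leq d_{TV}(W,T_\beta)\leq KN^{-r_p}.
\]
\end{theorem}

The paper \cite{Chen} also contains overlap estimates for the $p$-spin model and an analytic description of $\mathcal{R}$, from which $\beta_p$ can be computed (for instance, $\beta_3\approx1.535$). We neither use nor reprove those results.

\section{Proof of Theorem \ref{thm1}}\label{sec3}

Throughout, $I(\cdot)$ is an indicator, $\e_\tau$ is the uniform average over $\tau\in S_N$, and $K$ is a positive constant that does not depend on $N$ and may change from line to line.

\subsection{Total variation distance}

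The density of $W$ on $\Omega_N^s$ is proportional to $\exp(-N\la w,w\ra/4)$. Therefore the likelihood ratio of $T_\beta$ with respect to $W$ is
\[
L_\beta(w)=\e_\tau\ell_\beta(w,\tau),\qquad \ell_\beta(w,\tau)=\exp\Bigl(\frac{\beta N}{2}\la w,\tau^{\otimes p}\ra-\frac{\beta^2N}{4}\Bigr).
\]
That is, for bounded measurable $f$,
\begin{align}\label{change}
\e f(T_\beta)=\e f(W)L_\beta(W).
\end{align}
Also $\e\ell_\beta(W,\tau)=1$ for each $\tau$. Since $H_N(\sqrt N\tau)=N\la W,\tau^{\otimes p}\ra/\sqrt2$, we have the familiar identity
\begin{align}\label{free}
\frac1N\log L_\beta(W)=F_N(\beta)-\frac{\beta^2}{4}.
\end{align}
Finally, for every $x\geq0$,
\begin{align}\label{tilt}
\ell_\beta(T_x,\tau)=\ell_\beta(W,\tau)\exp\Bigl(\frac{\beta xN}{2}R^p\Bigr),\qquad R:=\la u,\tau\ra.
\end{align}

The next lemma is a second moment bound that allows a part of the likelihood ratio to be small only in probability. Its first step is the classical comparison of total variation with Le Cam's distance \cite{LeCam}.

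\begin{lemma}\label{lem1}
If $L_\beta(T_\beta)=A+B$ for nonnegative random variables $A$ and $B$, then
\[
d_{TV}(W,T_\beta)^2\leq\frac{\e A-1}{2}+2\,\e\min(B,1).
\]
\end{lemma}

\begin{proof}
Let $X=L_\beta(W)$ and $h(x)=(x-1)/(x+1)$. Then $\e X=1$ and $(x-1)^2/(x+1)=2xh(x)-(x-1)$. By the Cauchy--Schwarz inequality and \eqref{change},
\[
d_{TV}(W,T_\beta)^2=\frac{(\e|X-1|)^2}{4}\leq\frac{\e(X+1)}{4}\,\e\frac{(X-1)^2}{X+1}=\e Xh(X)=\e h(A+B).
\]
To conclude, note that for $x,y\geq0$,
\[
h(x)\leq\frac{x-1}{2},\qquad h(x+y)-h(x)=\frac{2y}{(1+x)(1+x+y)}\leq2\min(y,1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}$(i)$}

The assumption $\beta<\beta_p$ enters through Proposition \ref{prop1} in Section \ref{sec4}. It shows that for $b\in\mathcal{R}$ and any $\beta,\delta>0$,
\begin{align}\label{key}
\p\bigl(L_\beta(T_b)\geq e^{\delta N}\bigr)\leq Ke^{-N/K}.
\end{align}

\begin{proof}[\bf Proof of Theorem \ref{thm1}$(i)$: Indistinguishability]
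Since $\beta<\beta_p$, there is $b\in\mathcal{R}$ with $b>\beta$. Since $p\geq3$, there is $\varepsilon>0$ with $\beta^2\varepsilon^{p-2}\leq1/2$. We apply Lemma \ref{lem1} to
\[
A=\e_\tau\ell_\beta(T_\beta,\tau)I(R^p\leq\varepsilon^p),\qquad B=\e_\tau\ell_\beta(T_\beta,\tau)I(R^p>\varepsilon^p).
\]

\emph{Large overlaps.} Put $\delta=\beta(b-\beta)\varepsilon^p/4$. By \eqref{tilt},
\[
L_\beta(T_b)=\e_\tau\ell_\beta(T_\beta,\tau)\exp\Bigl(\frac{\beta(b-\beta)N}{2}R^p\Bigr)\geq e^{2\delta N}B.
\]
Hence \eqref{key} gives
\begin{align}\label{far}
\e\min(B,1)\leq e^{-\delta N}+\p\bigl(L_\beta(T_b)\geq e^{\delta N}\bigr)\leq Ke^{-N/K}.
\end{align}

\emph{Small overlaps.} Put $V=\beta^2NR^p/2$ and $G=\sqrt NR$. Integrating over $W$ in \eqref{tilt}, we get
\[
\e A=\e\, e^{V}I(R^p\leq\varepsilon^p),
\]
where $u$ and $\tau$ are now independent and uniform on $S_N$. If $R^p\leq\varepsilon^p$, then $V\leq0$ or $|R|\leq\varepsilon$, and in both cases $V\leq G^2/4$. On this event, Taylor's formula yields
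\[
e^V\leq1+V+V^2e^{G^2/4}.
\]
Off this event $V>0$, so the right-hand side is still positive. Therefore
\begin{align}\label{near}
\e A-1\leq\frac{\beta^2}{2N^{(p-2)/2}}\,\e G^p+\frac{\beta^4}{4N^{p-2}}\,\e G^{2p}e^{G^2/4}.
\end{align}
Now $\sqrt NG$ is a sum of $N$ independent uniform signs, so Hoeffding's inequality \cite[Theorem 2.8]{BLM} gives $\p(|G|\geq t)\leq2e^{-t^2/2}$. Both expectations on the right of \eqref{near} are thus bounded in $N$, and the first vanishes for odd $p$. Lemma \ref{lem1}, \eqref{far}, and \eqref{near} give
\begin{align}\label{rate}
d_{TV}(W,T_\beta)\leq KN^{-r_p},
\end{align}
which tends to zero.
\end{proof}

We turn to recovery. That indistinguishability rules out recovery in the tensor model was shown in \cite{PWB}. We include a proof by the standard device of splitting a Gaussian observation into two with independent noise (see, e.g., \cite[Appendix A]{Li}): one part is used to estimate the spike and the other to check the estimate.

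\begin{proof}[\bf Proof of Theorem \ref{thm1}$(i)$: Impossibility of weak recovery]
Fix an estimator $\mu_N$ and $\alpha\in(\beta,\beta_p)$. Put $\gamma=\sqrt{\alpha^2-\beta^2}$, and let $W'$ be a copy of $W$ independent of $(W,u)$. Given an input tensor $X$, form
\[
X_1=\frac{\beta X+\gamma W'}{\alpha},\qquad X_2=\frac{\gamma X-\beta W'}{\alpha},
\]
sample $\tau$ from $\mu_N(X_1,\cdot)$, and output $\la X_2,\tau^{\otimes p}\ra$.

For the input $X=W$, the pair $(X_1,X_2)$ consists of two independent copies $W_1,W_2$ of $W$, independent of $u$. For the input $X=T_\alpha$, it equals $(W_1+\beta u^{\otimes p},W_2+\gamma u^{\otimes p})$. The respective outputs are
\[
\la W_2,\tau^{\otimes p}\ra\qquad\mbox{and}\qquad\la W_2,\tau^{\otimes p}\ra+\gamma\la u,\tau\ra^p.
\]
In both cases $\tau$ is independent of $W_2$, so $\la W_2,\tau^{\otimes p}\ra$ has law $N(0,2/N)$ and tends to zero in probability. The laws of the two outputs are within total variation distance $d_{TV}(W,T_\alpha)$, which tends to zero by the first part. Hence, for the input $T_\alpha$, we have $\la u,\tau\ra\to0$ in probability. In this case $(u,X_1)$ has the law of $(u,T_\beta)$, and $|\la u,\tau\ra|\leq1$, so
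\[
\e\int_{S_N}|\la u,\tau\ra|\,\mu_N(T_\beta,d\tau)\to0.
\]
By Markov's inequality, \eqref{rec} tends to zero for every $c>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}$(ii)$}

Let $\beta>\beta_p$. Then $\beta\notin\mathcal{R}$, so $\delta:=(\beta^2/4-F(\beta))/3$ is positive.

\begin{proof}[\bf Proof of Theorem \ref{thm1}$(ii)$: Distinguishability]
By \eqref{change}, $\p(L_\beta(T_\beta)\leq t)\leq t$ for all $t>0$. Together with \eqref{free}, this shows that with probability tending to one,
\begin{align}\label{gap}
L_\beta(W)\leq e^{-2\delta N}\qquad\mbox{and}\qquad L_\beta(T_\beta)>e^{-\delta N}.
\end{align}
Taking $C=\{w:L_\beta(w)>e^{-\delta N}\}$ in the definition of $d_{TV}$ gives $d_{TV}(W,T_\beta)\to1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}$(ii)$: Possibility of weak recovery]
Take as estimator the posterior distribution $\nu_N(w,\{\tau\})=2^{-N}\ell_\beta(w,\tau)/L_\beta(w)$. On the event \eqref{gap}, Jensen's inequality and \eqref{tilt} give
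\[
\exp\Bigl(-\frac{\beta^2N}{2}\int_{S_N} R^p\,\nu_N(T_\beta,d\tau)\Bigr)\leq\int_{S_N} e^{-\beta^2NR^p/2}\,\nu_N(T_\beta,d\tau)=\frac{L_\beta(W)}{L_\beta(T_\beta)}\leq e^{-\delta N}.
\]
Thus, with probability tending to one,
\begin{align}\label{overlap}
\int_{S_N}|\la u,\tau\ra|\,\nu_N(T_\beta,d\tau)\geq\int_{S_N}\la u,\tau\ra^p\,\nu_N(T_\beta,d\tau)\geq\frac{2\delta}{\beta^2}.
\end{align}
This is weak recovery with $c=2\delta/\beta^2$.
\end{proof}

\begin{remark}
The MMSE for estimating $u^{\otimes p}$ is
\[
\e\bigl\|u^{\otimes p}-\e[u^{\otimes p}\,|\,T_\beta]\bigr\|^2=1-\e\int_{S_N}\la u,\tau\ra^p\,\nu_N(T_\beta,d\tau).
\]
By Theorem \ref{thm1}$(i)$ it tends to $1$ for $\beta<\beta_p$, and by \eqref{overlap} its upper limit is less than $1$ for $\beta>\beta_p$. So the argument also identifies $\beta_p$ with the MMSE threshold of \cite{LMLKZ}.
\end{remark}

\section{The pure $p$-spin model at high temperature}\label{sec4}

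It remains to prove \eqref{key}. We use the Gaussian concentration inequality \cite[Theorem 5.6]{BLM}: if $f$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\p(|f-\e f|\geq t)\leq2e^{-t^2/(2M^2)}$ for all $t>0$.

\begin{proposition}\label{prop1}
Let $b\in\mathcal{R}$ and $\beta,\delta>0$, and put $\kappa=\delta^2/(9\beta^2)$. For all large $N$,
\[
\p\bigl(L_\beta(T_b)\geq e^{\delta N}\bigr)\leq2e^{-\kappa N}.
\]
\end{proposition}

\begin{proof}
Let $Z=N^{-1}\log L_\beta(T_b)$. Each $\tau^{\otimes p}$ has unit norm, so $N^{-1}\log L_\beta$ is $(\beta/2)$-Lipschitz. Given $u$, the variable $Z$ is therefore a $(\beta/\sqrt{2N})$-Lipschitz function of the standard Gaussian vector $\sqrt{N/2}\,W$. Sign changes of the coordinates of $\mathbb{R}^N$ preserve the law of $W$ and the function $L_\beta$, and act transitively on $S_N$. Hence the conditional law of $Z$ does not depend on $u$, and
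\begin{align}\label{conc}
\p\bigl(|Z-\e Z|\geq\delta/3\bigr)\leq2e^{-\kappa N}.
\end{align}
Consider the set
\[
C=\bigl\{w\in\Omega_N^s:\ L_\beta(w)\leq e^{\delta N/3},\ \ L_b(w)\geq e^{-\kappa N/2}\bigr\}.
\]
With probability tending to one, $W$ satisfies the first condition because $\e L_\beta(W)=1$, and the second because of \eqref{free} and $F(b)=b^2/4$. So by \eqref{change}, for all large $N$,
\[
\p(Z\leq\delta/3)\geq\p(T_b\in C)=\e L_b(W)I(W\in C)\geq\tfrac12e^{-\kappa N/2}>2e^{-\kappa N}.
\]
In view of \eqref{conc}, this forces $\e Z\leq2\delta/3$. Using \eqref{conc} again, we get $\p(Z\geq\delta)\leq2e^{-\kappa N}$.
\end{proof}

The proof of Theorem \ref{thm1} is now complete.

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

The upper bound in Theorem \ref{thm2} is \eqref{rate}. Here we prove the lower bound by looking only at traces of the tensor.

\begin{proof}[\bf Proof of Theorem \ref{thm2}: Lower bound]
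Let $k=\lfloor p/2\rfloor$ and $J=(\sum_{j\leq N}e_j\otimes e_j)^{\otimes k}$, where $e_1,\ldots,e_N$ is the standard basis. Then $\la J,J\ra=N^k$ and $\la J,u^{\otimes2k}\ra=1$. Put $s^2=2N^{k-1}$ and $a=\beta/s$. We use the fact that applying a map, or adding independent noise, cannot increase the total variation distance.

Let $p$ be even. The variable $\la W,J\ra$ is centered Gaussian with variance at most $s^2$, and $\la T_\beta,J\ra=\la W,J\ra+\beta$. Add independent Gaussian noise to make the variance exactly $s^2$, and divide by $s$. With $z$ standard normal, this gives
\[
d_{TV}(W,T_\beta)\geq d_{TV}(z,z+a)\geq\p(-a<z\leq0)\geq K^{-1}N^{-(p-2)/4}.
\]

Let $p$ be odd, and set $v(w)=(\la w,e_j\otimes J\ra)_{j\leq N}$, so that $v(T_\beta)=v(W)+\beta u$. For every unit vector $x$, the variable $\la v(W),x\ra=\la W,x\otimes J\ra$ has variance at most $s^2$. We may thus add independent Gaussian noise to make the covariance of $v(W)$ equal to $s^2$ times the identity. This gives $d_{TV}(W,T_\beta)\geq d_{TV}(z,z+au)$, where $z$ is now standard Gaussian in $\mathbb{R}^N$ and independent of $u$. The characteristic function of the noncentral chi-square law is
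\[
\e\exp\bigl(it\|z+au\|^2\bigr)=(1-2it)^{-N/2}e^{\zeta},\qquad\zeta=\frac{ita^2}{1-2it}.
\]
Take $t=N^{-1/2}$. The prefactor has modulus $(1+4/N)^{-N/4}\geq e^{-1}$, and $|\zeta|\sim\beta^2N^{-(p-2)/2}/2\to0$. Comparing with the case $a=0$, we obtain for all large $N$
\[
2\,d_{TV}(W,T_\beta)\geq e^{-1}|e^\zeta-1|\geq K^{-1}N^{-(p-2)/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{Proc. 49th IEEE Symposium on Foundations of Computer Science}, 793--802, 2008.

\bibitem{AES} A. Auffinger, A. El Alaoui, and M. Sellke. On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses. arXiv:2506.02238.

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33(5):1643--1697, 2005.

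\bibitem{BMVVX} J. Banks, C. Moore, N. Verzelen, R. Vershynin, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Chen} W.-K. Chen. Phase transition in the spiked random tensor with Rademacher prior. \emph{Ann. Statist.}, 47(5):2734--2756, 2019. We refer to the version arXiv:1712.01777.

\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman. Phase transition in random tensors with multiple spikes. arXiv:1809.06790.

\bibitem{CEJKK} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, and T. Kapetanopoulos. Charting the replica symmetric phase. arXiv:1704.01043.

\bibitem{EKJ} A. El Alaoui, F. Krzakala, and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. arXiv:1806.09588.

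\bibitem{EMS} A. El Alaoui, A. Montanari, and M. Sellke. Shattering in pure spherical spin glasses. arXiv:2307.04659.

\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.}, 230(1):71--79, 2002.

\bibitem{HMP} B. Huang, A. Montanari, and H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.

\bibitem{JLM} A. Jagannath, P. Lopatto, and L. Miolane. Statistical thresholds for tensor PCA. arXiv:1812.03403.

\bibitem{LeCam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{LMLKZ} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a. Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010.

\bibitem{Li} Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.

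\bibitem{MRZ} A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: From the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. arXiv:1411.6149.

\bibitem{Pan} D. Panchenko. The Parisi formula for mixed $p$-spin models. \emph{Ann. Probab.}, 42(3):946--958, 2014.

\bibitem{PWB} A. Perry, A. S. Wein, and A. S. Bandeira. Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56(1):230--264, 2020. arXiv:1612.07728.

\bibitem{RM} E. Richard and A. Montanari. A statistical model for tensor PCA. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\end{thebibliography}

\end{document}
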